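\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Baire}{\mathcal{N}}
\newcommand{\bfSigma}{\boldsymbol{\Sigma}}
\newcommand{\bfPi}{\boldsymbol{\Pi}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\tour}{\mathsf{tour}}
\newcommand{\cnt}{\mathsf{count}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sel}{Sel}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\Imp}{Imp}
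\DeclareMathOperator{\Prop}{Prop}
\DeclareMathOperator{\dom}{dom}

\setenumerate[1]{label={(\arabic*)}}

\begin{document}

\title{How hard can it be to learn a natural hypothesis class?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akbari and Harrison-Trainor regard a hypothesis class as natural if its relativizations to Turing equivalent oracles are equal. We ask what happens if they need only agree up to a uniform recoding of the feature space, as the relativizations of the halting problem do. Natural PAC-learnable classes can then fail to be computably learnable, and we determine all of the ways in which this happens for improper learning. Under determinacy and on a cone, the oracles which learn such a class are exactly those relative to which some index set is semirecursive. The possible difficulties are therefore well-ordered, and all of them occur in VC dimension one. For proper learning the difficulties are not linearly ordered, but an oracle which learns a natural class can always do so with a sample bound that it computes. Thus exactly two of the three standard separations in computable PAC learning have natural witnesses.
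\end{abstract}

\section{Introduction}

A class of binary classifiers on a countable domain is probably approximately correctly (PAC) learnable if and only if its VC dimension is finite \cite{BEHW}. Agarwal, Ananthakrishnan, Ben-David, Lechner, and Urner \cite{AABLU} added the requirement that the learner be computable. The resulting notion, CPAC learning, depends on details which classically make no difference. One may ask that the learner be \emph{proper}, so that its outputs lie in the class. One may also ask that the sample size function be computable, which gives \emph{strong} CPAC (SCPAC) learning. We have
\[ \text{proper SCPAC} \Longrightarrow \text{proper CPAC} \Longrightarrow \text{improper CPAC} \Longrightarrow \text{PAC}, \tag{$*$}\]
and by \cite{AABLU,Sterkenburg,DKRS} none of these implications reverses.

The separating examples are built from numberings of programs or proofs, and Akbari and Harrison-Trainor \cite{AHT} asked whether this is unavoidable. They model a natural class by the family $x \mapsto \mc{H}_x$ of its relativizations, and require that $\mc{H}_x = \mc{H}_y$ whenever $x \equiv_T y$. They then study the family \emph{on a cone}, that is, for all sufficiently powerful $x$. They show that a PAC-learnable class which is natural in this sense is properly SCPAC-learnable if it is computably listable or closed, and, under the Axiom of Determinacy (AD), that it is always improperly CPAC-learnable.

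Literal equality is a strong demand. The domain $\N$ is only a set of codes for features, and nothing about a learning problem should depend on the choice of codes. Moreover the halting problem, which is the standard example of a natural noncomputable set, fails the test: if $x \equiv_T y$, then $x'$ and $y'$ agree only up to a permutation of $\N$, which is determined by the reductions between $x$ and $y$. In this paper we call a class \emph{natural} if it is invariant in this same way. Every class which is natural in the sense of \cite{AHT} remains natural, but now there are natural classes which can only be learned with the help of an oracle. Our question is: \emph{which oracles can a natural class require?}

We give the answers informally here, and formally in Sections \ref{sec:positive} and \ref{sec:negative}. The positive results hold for all families under AD, and in ZFC for families satisfying a Borel condition. Recall that a set $A \subseteq \N$ is \emph{semirecursive} \cite{Joc68} if, given two numbers, one can computably select one of them which is in $A$ if either is.

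\begin{theorem}[Informal]\label{inf:main}
For every natural PAC-learnable class there is an index set $J$ such that an oracle improperly learns the class if and only if $J$ is semirecursive relative to that oracle. Every index set arises from a class of VC dimension one. In particular, the possible difficulties of improper learning are well-ordered.
\end{theorem}

\noindent The first $\omega_1$ difficulties, which are the ones arising in the Borel case, are
\[ \mathbf{0} \;<\; \text{PA} \;<\; \mathbf{0}' \;<\; \text{PA over } \mathbf{0}' \;<\; \cdots \;<\; \mathbf{0}^{(\alpha)} \;<\; \text{PA over } \mathbf{0}^{(\alpha)} \;<\; \cdots. \]
The next is that of separating disjoint $\Pi^1_1$ sets. So, for example, an oracle which is not of PA degree is of no help in improperly learning a natural class. For arbitrary classes there is no such picture, since every Turing degree is the difficulty of some class.

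\begin{theorem}[Informal]\label{inf:proper}
If a natural class is properly CPAC-learnable relative to some oracle, then it is properly SCPAC-learnable relative to the same oracle.
\end{theorem}

\noindent So the separation of these two notions by Delle Rose, Kozachinskiy, Rojas, and Steifer \cite{DKRS} has no natural witness even in our wider sense. The other two separations in $(*)$ do have natural witnesses, and we can say exactly what it costs to learn them.

\begin{theorem}[Informal]
Natural PAC-learnable classes which can be computably listed are of exactly three kinds. The difficulties of improper and proper learning are $(\mathbf{0},\mathbf{0})$, $(\mathbf{0},\mathbf{0}')$, or $(\mathrm{PA},\mathbf{0}')$.
\end{theorem}

\noindent Finally, Theorem \ref{inf:main} is special to improper learning.

\begin{theorem}[Informal]
There are two natural classes of computable hypotheses, both of VC dimension one, for which the difficulties of proper learning are incomparable.
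\end{theorem}

The closest earlier work on the computability side concerns the uniform Martin conjecture. Lachlan \cite{Lachlan} showed that Post's problem has no uniformly invariant solution. Steel \cite{Steel}, Slaman and Steel \cite{SS}, and Becker \cite{Becker} classified the uniformly invariant Turing degrees, and Kihara \cite{Kihara} related these to a Weihrauch-style reducibility on single-valued functions. Kihara and Montalb\'an \cite{KM} identified the uniformly invariant many-one degrees with the Wadge degrees. Our games, in which a player must announce a program computing the opponent's moves, descend from these papers. Their theorems do not answer our question, because a learner is not a single real attached to the class. It has to make infinitely many choices, each with several correct answers, and there may be no least degree which can do this. Our main technical result, Proposition \ref{prop:choice}, classifies such choice problems degree by degree. It generalizes the classical fact that diagonally noncomputable functions with $k$ values and with two values have the same degrees \cite{Joc89}.

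On the learning side, Ackerman, Asilis, Di, Freer, and Tristan \cite{AADFT} and Brattka and Chirache \cite{BC} measure the Weihrauch complexity of producing a learner from a description of a class. In \cite{BC}, proper learning from an enumeration is tied to the limit operation and improper learning to weak K\H{o}nig's lemma. These results describe the hardest cases, whereas we determine which difficulties an individual natural class can have.

\section{Preliminaries and notation}

\subsection{Computable learning theory}

A \emph{hypothesis class} is a nonempty set $\mc{H} \subseteq 2^\N$. We freely replace the domain $\N$ by other sets of finite objects. A \emph{sample} $S$ is a nonempty finite sequence of pairs $(u,\ell) \in \N \times 2$, and $L_S(h)$ is the fraction of its terms with $h(u) \neq \ell$. The \emph{trace} of $\mc{H}$ is the set of samples that it realizes,
\[ \Tr(\mc{H}) = \{ S \mid L_S(h) = 0 \text{ for some } h \in \mc{H}\}.\]
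A \emph{$d$-witness} for $\mc{H}$ is a function which assigns to each $\bar{u} \in \N^{d+1}$ a labeling in $2^{d+1}$ that no member of $\mc{H}$ gives to $\bar{u}$. The VC dimension of $\mc{H}$ is the least $d$ for which there is a $d$-witness.

A \emph{learner} is a map $\mc{A}$ from samples to $2^\N$. It is \emph{proper} if its values lie in $\mc{H}$, and \emph{$z$-computable} if $(S,u) \mapsto \mc{A}(S)(u)$ is. It \emph{PAC learns} $\mc{H}$ with sample size function $m(\epsilon,\delta)$ if the following holds for every distribution on $\N \times 2$: given at least $m(\epsilon,\delta)$ independent examples, with probability at least $1-\delta$ the error of its output exceeds the infimum of the errors of members of $\mc{H}$ by at most $\epsilon$. The class is \emph{CPAC$^z$-learnable} if some $z$-computable learner PAC learns it, and \emph{SCPAC$^z$-learnable} if $m$ can be taken $z$-computable as well. ``Improper'' means not necessarily proper.

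A proper learner is an \emph{asymptotic ERM} if $L_S(\mc{A}(S)) \leq \min_{h \in \mc{H}} L_S(h) + \epsilon_{|S|}$ for all $S$, where $\epsilon_m \to 0$. It is an \emph{ERM} if we can take $\epsilon_m = 0$. We use the definition of learning only through the following theorem, stated in relativized form.

\begin{theorem}[Sterkenburg \cite{Sterkenburg}; Delle Rose et al.\ \cite{DKRS}]\label{thm:fund}
A class of finite VC dimension is:
\begin{enumerate}
\item properly SCPAC$^z$-learnable if and only if it has a $z$-computable ERM;
\item properly CPAC$^z$-learnable if and only if it has a $z$-computable asymptotic ERM;
\item improperly CPAC$^z$-learnable if and only if it has a $z$-computable $d$-witness for some $d$.
\end{enumerate}
\end{theorem}

\subsection{Semirecursive sets and PA degrees}

We identify sets with their characteristic functions. We write $\Phi^x_e$ for the $e$th partial $x$-computable function and $W_e^x$ for its domain. We use two standard facts about $\Pi^0_1(z)$ subclasses of $k^\N$: their images under total $z$-computable maps into $l^\N$ are $\Pi^0_1(z)$, and the members of a finite one are $z$-computable.

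A \emph{selector} for $A \subseteq \N$ is a total function $s$ with $s(e,e') \in \{e,e'\}$ such that $s(e,e') \in A$ whenever $e \in A$ or $e' \in A$. The set $A$ is \emph{$z$-semirecursive} if it has a $z$-computable selector. This property passes to complements and to preimages under $z$-computable functions.

\begin{remark}\label{rem:chain}
From a selector $s$ for $A$ and a finite set $U$ we can compute a $\subseteq$-chain of subsets of $U$, one of which is $A \cap U$. Take all $V \subseteq U$ for which $s$ acts as a selector on $U$. If two of these had $e \in V \setminus V'$ and $e' \in V' \setminus V$, then $s(e,e')$ would equal both $e$ and $e'$.
\end{remark}

An oracle $z$ is \emph{PA over $w$}, written $z \gg w$, if it computes a separating set for each pair of disjoint $w$-c.e.\ sets. Equivalently, it computes a member of each nonempty $\Pi^0_1(w)$ subclass of $2^\N$. This implies $z >_T w$. The oracles PA over $w$ include $w'$ and have no least degree. We have
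\begin{equation}\label{eq:PA}
z \gg w \iff w' \text{ is $z$-semirecursive}.
\end{equation}
From left to right, separate the pairs $(e,e')$ for which $e$ enters $w'$ first from those for which $e'$ enters first. From right to left, if $p$ and $q$ are many-one reductions of two disjoint sets to $w'$, then $\{n \mid s(p(n),q(n)) = p(n)\}$ separates them.

\subsection{Wadge degrees}\label{sec:wadge}

\emph{Everything below can be read in either of two ways. In the first, we work in $\mathrm{ZF}+\mathrm{DC}+\mathrm{AD}$. In the second, we work in $\mathrm{ZFC}$, all given sets of reals and functions are Borel, and all families have Borel trace in the sense of Definition \ref{def:family}.} In the second reading every set that we construct is Borel. So in both readings our games are determined \cite{Mar75} and our sets have the Baire property.

Let $\Baire = \N^\N$. For $D,E \subseteq \Baire$, write $D \leq_W E$ if $D$ is a continuous preimage of $E$. The set $D$ is \emph{self-dual} if $\neg D \leq_W D$. The join $\bigoplus_i D_i = \{i^\frown a \mid a \in D_i\}$ is a least upper bound for $\leq_W$; finite joins are formed by repeating a term. We need the following facts, for which see \cite{VWWadge} and \cite[Sections 4, 5, and 22]{CMM}.
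\begin{enumerate}[label=(W\arabic*)]
\item\label{W1} (Wadge; Martin and Monk) Always $D \leq_W E$ or $\neg E \leq_W D$. After identifying each set with its complement, the Wadge degrees are well-ordered. The position of $D$ in this well-order is its \emph{rank}.
\item\label{W2} (Steel and Van Wesep) Every self-dual set is Wadge equivalent to a countable join of non-self-dual sets.
\item\label{W3} (Van Wesep) If $D$ is non-self-dual, there is $T \subseteq \mc{P}(\N)$ such that the sets $\leq_W D$ are exactly the sets $\{a \mid \{n \mid a \in U_n\} \in T\}$ with $U_0,U_1,\ldots$ open.
\end{enumerate}

\section{The ``on-a-cone'' approach, up to recoding}

A statement about $x \in 2^\N$ holds \emph{on a cone} if there is $b$ such that it holds for all $x \geq_T b$. By Martin's theorem \cite{Mar68}, if countably many degree-invariant sets cover a cone then one of them contains a cone. Countably many strategies, permutations, and continuous functions are uniformly $x$-computable for all $x$ on a cone, and we use this without comment.

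We begin with an example. Let $\mc{K}_x$ consist of the zero function and the indicator functions of the singletons $\{e\}$ with $W_e^x \neq \varnothing$. This family is not degree-invariant in the sense of \cite{AHT}, but it fails to be so only because of how features are named. Say that $x \equiv_T y$ \emph{via $(i,j)$} if $\Phi_i^x = y$ and $\Phi_j^y = x$. From $i$ and $j$ we get injective computable translations of $y$-programs into $x$-programs and back. Myhill's back-and-forth construction turns these into a computable permutation $p_{i,j}$, depending only on $(i,j)$, such that
\begin{equation}\label{eq:myhill}
\Phi^y_e = \Phi^x_{p_{i,j}(e)} \quad\text{for all $e$, whenever $x \equiv_T y$ via $(i,j)$.}
\end{equation}
Renaming the features by $p_{i,j}$ turns $\mc{K}_x$ into $\mc{K}_y$.

\begin{definition}\label{def:family}
A family $x \mapsto \mc{H}_x$ of hypothesis classes:
\begin{enumerate}
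\item is \emph{uniformly invariant} if there are permutations $\pi_{i,j}$ of $\N$ such that $\mc{H}_y = \{h \circ \pi_{i,j} \mid h \in \mc{H}_x\}$ whenever $x \equiv_T y$ via $(i,j)$;
\item has \emph{Borel trace} if $\{x \mid S \in \Tr(\mc{H}_x)\}$ is Borel for each sample $S$;
\item is \emph{c.e.-represented on a cone} if, on a cone, $\mc{H}_x$ is the range of a uniformly $x$-computable sequence.
\end{enumerate}
\end{definition}

The degree-invariant families of \cite{AHT} are those for which each $\pi_{i,j}$ can be taken to be the identity. We do not need the $\pi_{i,j}$ to be computable, though they are in all of our examples. By the Arsenin--Kunugui theorem \cite[18.18]{Kechris}, a family with Borel graph has Borel trace if each $\mc{H}_x$ is $F_\sigma$, and so in particular if each is closed or countable.

\begin{definition}
The \emph{improper} and \emph{proper learning spectra} of a family are given by
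\begin{align*}
\Imp_{\mc{H}}(x) &= \{z \geq_T x \mid \text{$\mc{H}_x$ is improperly CPAC$^z$-learnable}\},\\
\Prop_{\mc{H}}(x) &= \{z \geq_T x \mid \text{$\mc{H}_x$ is properly CPAC$^z$-learnable}\}.
\end{align*}
\end{definition}

A smaller spectrum means a harder problem. \emph{Equalities and inclusions between maps of this kind are always meant to hold on a cone.} We now describe the maps which will turn out to be the improper spectra.

\begin{definition}
Let $F$ be a function on $\Baire$ with finite range. An \emph{$x$-pullback} of $F$ is a function $e \mapsto F(a_e)$, where $(a_e)_{e \in \N}$ is a uniformly $x$-computable sequence in $\Baire$. For such an $F$, and for $D \subseteq \Baire$, let
\begin{align*}
\Dec_F(x) &= \{z \geq_T x \mid \text{every $x$-pullback of $F$ is $z$-computable}\},\\
\Sel_D(x) &= \{z \geq_T x \mid \text{every $x$-pullback of $D$ is $z$-semirecursive}\}.
\end{align*}
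A \emph{level} is a map equal, on a cone, to some $\Sel_D$. An \emph{index set} is an operator of the form $J(x) = \{\langle m,e\rangle \mid W_e^x \in T_m\}$, where $T_0,T_1,\ldots \subseteq \mc{P}(\N)$. We put $\widehat{J} = \{n^\frown a \mid n \in J(a)\} \subseteq \Baire$.
\end{definition}

\begin{lemma}\label{lem:levels}
\leavevmode
\begin{enumerate}
\item $\Dec_D \subseteq \Sel_D = \Sel_{\neg D}$. If $D \leq_W E$, then $\Sel_E \subseteq \Sel_D$ and $\Dec_E \subseteq \Dec_D$. Hence the levels are well-ordered by reverse inclusion.
\item If $D$ is self-dual then $\Sel_D = \Dec_D$. For every $F$ with finite range, $\Dec_F$ is a level.
\item If $J$ is an index set, then $J(x)$ is an $x$-pullback of $\widehat{J}$, and every $x$-pullback of $\widehat{J}$ is an $x$-computable preimage of $J(x)$. Hence $\Sel_{\widehat{J}}(x) = \{z \geq_T x \mid J(x) \text{ is $z$-semirecursive}\}$. Every level is of this form.
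\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $x$ computes a reduction of $D$ to $E$, then every $x$-pullback of $D$ is one of $E$. Now use \ref{W1}.

(2) Let $\theta$ reduce $\neg D$ to $D$, and interleave $(a_e)$ with $(\theta(a_e))$. Exactly one of $a_e$ and $\theta(a_e)$ is in $D$, and a selector says which. For the second claim, $\Dec_F = \Dec_D$ where $D$ is the join of the fibres of $F$ and their complements, and this $D$ is self-dual.

(3) The claims about pullbacks follow from the $s$-$m$-$n$ theorem. By \ref{W2}, any $D$ is equivalent to a join $\bigoplus_m D_m$ of non-self-dual sets (if $D$ is non-self-dual, take $D_m = D$). Choose $T_m$ for $D_m$ by \ref{W3}. Then $\{e^\frown a \mid W_e^a \in T_m\}$ reduces to $D_m$. Conversely $D_m$ reduces to this set by a map $a \mapsto e^\frown (b \oplus a)$, where $b$ codes the relevant open sets. So $\widehat{J} \equiv_W D$.
\end{proof}

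For $\alpha < \omega_1$, the degree of the $\alpha$th jump $x^{(\alpha)}$ is well defined for $x$ on a cone.

\begin{proposition}\label{prop:borel}
The levels $\Sel_D$ with $D$ Borel are exactly the maps $x \mapsto \{z \mid z \geq_T x^{(\alpha)}\}$ and $x \mapsto \{z \mid z \gg x^{(\alpha)}\}$ for $\alpha < \omega_1$. Every other level is contained in all of these.
\end{proposition}
\begin{proof}
Recall that the $\bfSigma^0_{1+\alpha}$ sets are those of the form $\{a \mid e \in (b \oplus a)^{(\alpha+1)}\}$. Let $\alpha$ be least such that $D$ or $\neg D$ is $\bfSigma^0_{1+\alpha}$, and assume that $D$ is.

If $D$ is not $\bfPi^0_{1+\alpha}$, then it is $\bfSigma^0_{1+\alpha}$-complete by \ref{W1}. On a cone, $x^{(\alpha+1)}$ is then an $x$-pullback of $D$ to which all others are many-one reducible. By \eqref{eq:PA}, $\Sel_D(x) = \{z \mid z \gg x^{(\alpha)}\}$.

If $D$ is also $\bfPi^0_{1+\alpha}$, then on a cone $x^{(\alpha)}$ computes every $x$-pullback of $D$. This settles the case $\alpha = 0$. If $\alpha > 0$, then by \ref{W1} all $\bfSigma^0_{1+\beta}$ and $\bfPi^0_{1+\beta}$ sets with $\beta < \alpha$ reduce to $D$. Each bit of the $\alpha$th jump is given by such a set. So on a cone the join of $x^{(\alpha)}$ with its complement is an $x$-pullback of $D$, and any selector for it computes $x^{(\alpha)}$. Thus $\Sel_D(x) = \{z \mid z \geq_T x^{(\alpha)}\}$.

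Both cases occur for each $\alpha$, since the Borel hierarchy is proper. The last claim holds because by \ref{W1} every Borel set reduces to every non-Borel set.
\end{proof}

\begin{remark}
Under AD, the non-Borel sets of least rank are the $\bfPi^1_1$-complete sets and their complements. The proof of \eqref{eq:PA}, with ordinal stages, shows that the corresponding level consists of the oracles which separate all pairs of disjoint $\Pi^1_1(x)$ subsets of $\N$. In general, if $\Sel_D \neq \Dec_D$ then $\Dec_D$ is the next level after $\Sel_D$, because $D \oplus \neg D$ reduces to every set of higher rank than $D$.
\end{remark}

\section{Positive results}\label{sec:positive}

\subsection{Improper learning of arbitrary hypothesis classes}

Here is the formal version of Theorem \ref{inf:main}.

\begin{theorem}\label{thm:main}
Let $\mc{H}_x$ be a uniformly invariant family which is PAC-learnable on a cone. There is an index set $J$ such that, for all $x$ on a cone and all $z \geq_T x$,
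\[ \text{$\mc{H}_x$ is improperly CPAC$^z$-learnable} \iff \text{$J(x)$ is $z$-semirecursive}.\]
Conversely, every index set arises in this way from a uniformly invariant family of classes of VC dimension one whose hypotheses have finite support. Thus the improper learning spectra of such families are exactly the levels, and are well-ordered by reverse inclusion.
\end{theorem}

\begin{corollary}[ZFC]\label{cor:borel}
Let $\mc{H}_x$ be a uniformly invariant family with Borel trace which is PAC-learnable on a cone. For some $\alpha < \omega_1$, either $\Imp_{\mc{H}}(x) = \{z \mid z \geq_T x^{(\alpha)}\}$ on a cone or $\Imp_{\mc{H}}(x) = \{z \mid z \gg x^{(\alpha)}\}$ on a cone. All of these possibilities occur.
\end{corollary}

A $d$-witness must pick, for each tuple, one of boundedly many labelings, of which at least one is acceptable. It is convenient to treat all problems of this shape together.

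\begin{definition}
Let $k \geq 2$. A \emph{$k$-valued choice problem} $P$ assigns a nonempty set $P_x(n) \subseteq \{0,\ldots,k-1\}$ to each $x \in 2^\N$ and $n \in \N$. It is \emph{uniformly invariant} if there are functions $\pi_{i,j} \colon \N \to \N$ such that $P_y(n) = P_x(\pi_{i,j}(n))$ whenever $x \equiv_T y$ via $(i,j)$. A \emph{solution} of $P_x$ is a function $s$ with $s(n) \in P_x(n)$ for all $n$, and
\[ \Sol_P(x) = \{z \geq_T x \mid \text{$z$ computes a solution of $P_x$}\}.\]
\end{definition}

The theorem reduces to two propositions, which we prove in the next three subsections.

\begin{proposition}\label{prop:choice}
If $P$ is a uniformly invariant $k$-valued choice problem, then $\Sol_P$ is a level.
\end{proposition}

\begin{proposition}\label{prop:realize}
For each index set $J$ there is a uniformly invariant family $\mc{H}_x$, of VC dimension one and with finitely supported hypotheses, such that $\Imp_{\mc{H}} = \Sel_{\widehat{J}}$.
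\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:borel}]
The VC dimension of $\mc{H}_x$ depends only on the degree of $x$, so it has a fixed finite value $d_0$ on some cone $C$. For $d \geq d_0$ and $\bar{u} \in \N^{d+1}$, let $P^d_x(\bar{u})$ be the set of labelings of $\bar{u}$ not realized in $\mc{H}_x$ if $x \in C$, and the set of all labelings otherwise. This is a uniformly invariant $2^{d+1}$-valued choice problem, and for $x \in C$ its solutions are the $d$-witnesses. A $d$-witness computes a $(d+1)$-witness, so Theorem \ref{thm:fund}(3) gives $\Imp_{\mc{H}} = \bigcup_{d \geq d_0} \Sol_{P^d}$. By Proposition \ref{prop:choice} each term is a level. Since the levels are well-ordered by reverse inclusion, one term contains all of the others. So $\Imp_{\mc{H}}$ is a level. The remaining claims follow from Lemma \ref{lem:levels} and Propositions \ref{prop:realize} and \ref{prop:borel}.
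\end{proof}

\subsection{From finite antichains to selectors}

We first need a way of producing selectors. The following lemma is a form of Van Wesep's theorem on separation properties \cite{VWSep}. The proof uses the flip-set method of Martin and Monk, and we include it because it is short.

\begin{lemma}\label{lem:race}
Let $D \subseteq \Baire$. For $E = D$ or for $E = \neg D$, there are continuous $r_0,r_1 \colon \Baire^2 \to \Baire$ such that for all $a,b$:
\begin{enumerate}
\item $r_0(a,b)$ and $r_1(a,b)$ are not both in $E$;
\item if $a \in E$ and $b \notin E$ then $r_0(a,b) \in E$, and if $a \notin E$ and $b \in E$ then $r_1(a,b) \in E$.
\end{enumerate}
\end{lemma}
\begin{proof}
The \emph{type} of a pair $(a,b)$ is $(D(a),D(b))$. The pair is \emph{mixed} if its type is $(0,1)$ or $(1,0)$. For $v < 2$ consider the game in which players I and II build pairs $p$ and $q$ respectively, one digit of each coordinate at a time. Player II wins if $q$ does not have type $(v,v)$ and, in case $p$ is mixed, $q$ has the same type as $p$. A winning strategy for II proves the lemma, with $E = D$ if $v = 1$ and $E = \neg D$ if $v = 0$.

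So suppose that I has winning strategies $\sigma_0$ and $\sigma_1$. If $q$ does not have type $(v,v)$, then $\sigma_v(q)$ is mixed and its type differs from that of $q$. Let $\sigma_{v+2}$ be $\sigma_v$ followed by exchanging the two coordinates. Each of the four maps sends mixed pairs to mixed pairs, and induces a bijection of the two mixed types. The first $n+1$ digits of $\sigma_v(q)$ depend only on the first $n$ digits of $q$. Hence there is a unique continuous $p \colon 4^\N \to \Baire^2$ with $p(v^\frown \xi) = \sigma_v(p(\xi))$ for all $v < 4$ and $\xi \in 4^\N$.

Let $M = \{\xi \mid p(\xi) \text{ is mixed}\}$. For every $\xi$, one of $0^\frown \xi$ and $1^\frown \xi$ is in $M$. So $M$ is nonmeager, and hence comeager in some basic open set. It follows that comeager many $\xi$ have a tail in $M$. As $M$ is closed under prepending digits, $M$ is comeager. Thus comeager many $\xi$ have all of their tails in $M$. For such a $\xi$, adding $2$ modulo $4$ to any one digit reverses the type of $p(\xi)$. But the type is constant on a comeager subset of some basic open set, and this change, made at a late enough digit, is a homeomorphism of that open set. This is a contradiction.
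\end{proof}

Chains and antichains in $2^\N$ are always taken with respect to inclusion.

\begin{lemma}\label{lem:width}
Let $D \subseteq \Baire$. For all $x$ on a cone and all $z \geq_T x$, if each $x$-pullback of $D$ belongs to a $\Pi^0_1(z)$ class with no infinite antichain, then $z \in \Sel_D(x)$.
\end{lemma}
\begin{proof}
Neither the hypothesis nor the conclusion changes when $D$ is complemented. So assume that Lemma \ref{lem:race} holds with $E = D$, and that $x$ computes $r_0$ and $r_1$. Given a uniformly $x$-computable sequence $(a_e)$, let
\[ A = \{ \langle e,e',v\rangle \mid r_v(a_e,a_{e'}) \in D\}.\]
This is an $x$-pullback of $D$, so it belongs to a $\Pi^0_1(z)$ class $\mc{C}$ with no infinite antichain. Shrinking $\mc{C}$, we may assume that no member contains both $\langle e,e',0\rangle$ and $\langle e,e',1\rangle$ for any $e,e'$.

Each member of $\mc{C}$ is contained in a maximal member, for instance its lexicographically greatest superset in $\mc{C}$. The maximal members form an antichain, so there are finitely many. Fix a maximal $M \supseteq A$, and a finite $K \subseteq M$ which is contained in no other maximal member. Then $n \notin M$ if and only if no member of $\mc{C}$ contains $K \cup \{n\}$. By compactness, the complement of $M$ is $z$-c.e.

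Given $e$ and $e'$, wait until one of $\langle e,e',0\rangle$ and $\langle e,e',1\rangle$ is seen to be outside $M$, and hence outside $A$. In the first case $a_e \in D$ implies $a_{e'} \in D$, and we select $e'$. In the second case we select $e$. This is a $z$-computable selector for $\{e \mid a_e \in D\}$.
\end{proof}

\subsection{Choice problems}

Throughout this subsection, fix a uniformly invariant $k$-valued choice problem $P$. We compare $P$ with partial functions from $\Baire$ to $\{0,\ldots,k-1\}$, identifying finite powers of $\Baire$ with $\Baire$.

\begin{definition}
A partial function $f$ \emph{solves} $P$ if there is a continuous $\theta \colon \Baire \to \dom f$ such that, for all $x$ on a cone, some $x$-pullback of $f \circ \theta$ is a solution of $P_x$.

We say that $P$ \emph{avoids} a sequence $(f_m)_{m \in \N}$ of partial functions if the following holds for all $x$ on a cone. For each $z \in \Sol_P(x)$ and each uniformly $x$-computable sequence of pairs $(m_e,a_e) \in \N \times \Baire$, there is a $z$-computable $g \colon \N \to \{0,\ldots,k-1\}$ such that $g(e) \neq f_{m_e}(a_e)$ whenever the latter is defined. Avoiding a single function means avoiding the constant sequence.
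\end{definition}

\begin{lemma}\label{lem:game}
For any sequence $(f_m)$, either some $f_m$ solves $P$, or $P$ avoids $(f_m)$.
\end{lemma}
\begin{proof}
In the game $G_m$, player I opens with two numbers $n,j$. The players then alternate digits, with I building $y \in 2^\N$ and II building $(a,w) \in \Baire \times 2^\N$. Player II wins if
\[ f_m(a) \text{ is defined, and if } \Phi_j^y = w \text{ then } f_m(a) \in P_y(n).\]

Suppose that II has a winning strategy $\tau$ in some $G_m$. Let $\theta(n^\frown j^\frown y)$ be the point $a$ in its response to $(n,j,y)$, reading nonzero digits of $y$ as $1$. Then $\theta$ maps all of $\Baire$ into $\dom f_m$. Let $x \geq_T \tau$. By the recursion theorem with parameters, there is a computable function $j(n)$ such that $\Phi^x_{j(n)}$ is the real $w$ in the response of $\tau$ to $(n,j(n),x)$. Then $f_m(\theta(n^\frown j(n)^\frown x)) \in P_x(n)$ for all $n$. So $f_m$ solves $P$.

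Otherwise I has a winning strategy $\sigma_m$ in each $G_m$. Let $x$ compute the sequences $(\sigma_m)$ and $(\pi_{i,j})$, let $z \geq_T x$ compute a solution $s$ of $P_x$, and let $(m_e,a_e)$ be uniformly $x$-computable. Given $e$, let $(n,j,y)$ be the play of $\sigma_{m_e}$ against $(a_e,x)$. Using $x$ we can find $n$, $j$, and an index $i$ with $\Phi_i^x = y$. Put $g(e) = s(\pi_{i,j}(n))$. Suppose that $f_{m_e}(a_e)$ is defined. Since I wins, $\Phi_j^y = x$ and $f_{m_e}(a_e) \notin P_y(n)$. Then $x \equiv_T y$ via $(i,j)$, so $P_y(n) = P_x(\pi_{i,j}(n))$, and this set contains $g(e)$. Thus $g(e) \neq f_{m_e}(a_e)$.
\end{proof}

We apply this to functions which ask finitely many questions of a fixed set. A \emph{rule} is a partial function $\rho$ from $2^I$ to $\{0,\ldots,k-1\}$, where $I$ is finite. For $E \subseteq \Baire$, let $\rho^E$ be the partial function $(a_i)_{i \in I} \mapsto \rho((E(a_i))_{i \in I})$. A class $\mc{C} \subseteq 2^\N$ \emph{fills} $\rho$ if there are $\bar{e} \in \N^I$ and $X_0,\ldots,X_{k-1} \in \mc{C}$ such that $\rho(X_c(\bar{e})) = c$ for all $c < k$. Here $X(\bar{e})$ denotes $(X(e_i))_{i \in I}$.

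\begin{lemma}\label{lem:fill}
Suppose that $P$ avoids $\rho^E$. Then for all $x$ on a cone and all $z \in \Sol_P(x)$, each $x$-pullback of $E$ belongs to a $\Pi^0_1(z)$ class which does not fill $\rho$.
\end{lemma}
\begin{proof}
Let $A$ be an $x$-pullback of $E$. There is a $z$-computable $g \colon \N^I \to \{0,\ldots,k-1\}$ such that, for all $\bar{e}$, $\rho(A(\bar{e}))$ is undefined or differs from $g(\bar{e})$. Take the class of all sets which have this property for the same $g$.
\end{proof}

We use three kinds of rules. For the first two, $I$ is the set of pairs $(c,d)$ of distinct numbers below $k$.
\begin{itemize}
\item $\win(t) = c$ if $t(c,d) = 1$ and $t(d,c) = 0$ for all $d \neq c$. There is at most one such $c$, and $\win(t)$ is undefined if there is none.
\item $\tour$ is the restriction of $\win$ to tournaments, that is, to those $t$ with $t(c,d) \neq t(d,c)$ for all $c \neq d$.
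\item For each permutation $\gamma$ of $\{0,\ldots,k-1\}$ and each $t \in 2^{k-1}$, $\cnt_\gamma(t) = \gamma(|t|)$, where $|t|$ is the number of ones in $t$.
\end{itemize}
An antichain $X_0,\ldots,X_{k-1}$ fills $\win$: choose $e_{c,d} \in X_c \setminus X_d$. A chain $X_0 \subsetneq \cdots \subsetneq X_{k-1}$ fills every $\cnt_\gamma$: choose one element from each $X_{c+1} \setminus X_c$. So avoiding these rules bounds antichains and chains respectively. The use of counting is suggested by Kummer's cardinality theorem \cite{Kummer}. The next two lemmas deal with the possibility that the rules solve $P$ instead.

\begin{lemma}\label{lem:count}
If $\cnt_\gamma^E$ solves $P$ for every permutation $\gamma$, then $\Sel_E \subseteq \Sol_P$.
\end{lemma}
\begin{proof}
For $x$ on a cone, we can combine the finitely many pullbacks given by the hypothesis. We get a single $x$-pullback $A$ of $E$ and computable tuples $\bar{e}_{n,\gamma} \in \N^{k-1}$ such that
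\[ \gamma(|A(\bar{e}_{n,\gamma})|) \in P_x(n) \quad\text{for all $n$ and $\gamma$}.\]
Let $z \in \Sel_E(x)$. We show how $z$ finds an element of $P_x(n)$. Let $U$ be the finite set of entries of the tuples $\bar{e}_{n,\gamma}$ for this $n$. By Remark \ref{rem:chain}, compute a chain $V_0 \subseteq \cdots \subseteq V_r$, one of whose terms is $A \cap U$.

Call a sequence $w$ of distinct numbers below $k$ \emph{exhausted at $V$} if $|V(\bar{e}_{n,\gamma})|$ is at least the length of $w$ for every permutation $\gamma$ which begins with $w$. The empty sequence is always exhausted, no sequence of length $k$ ever is, and a sequence exhausted at $V$ is exhausted at every superset of $V$. So we can compute $w_0 \preceq \cdots \preceq w_r$ such that $w_t$ is a maximal sequence exhausted at $V_t$. Output any $c < k$ which does not occur in $w_r$.

To check this answer, take $t$ with $V_t = A \cap U$, and let $l$ be the length of $w_t$. At $V_t$, the sequence $w_t$ is exhausted but $w_t{}^\frown c$ is not. So some $\gamma$ beginning with $w_t{}^\frown c$ has $|A(\bar{e}_{n,\gamma})| = l$. Hence $c = \gamma(l) \in P_x(n)$.
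\end{proof}

\begin{lemma}\label{lem:tour}
Let $E$ be non-self-dual, and suppose that no set $E'$ of lower rank has $\Sel_{E'} \subseteq \Sol_P$. Then either $P$ avoids $\win^E$, or $\Sol_P = \Dec_F$ for some $F$ with finite range.
\end{lemma}
\begin{proof}
We first show that $P$ avoids $\tour^E$. If not, then by Lemma \ref{lem:game} $\tour^E$ solves $P$, through some continuous map with coordinates $\eta_{c,d}$. The sets $\eta_{c,d}^{-1}(E)$ and $\eta_{d,c}^{-1}(E)$ are complementary. So the join $E'$ of all of these sets is self-dual. It reduces to $E$, and hence has lower rank. But $\Sel_{E'} = \Dec_{E'} \subseteq \Sol_P$, contrary to hypothesis.

Now suppose that $P$ does not avoid $\win^E$. Then $\win^E$ solves $P$, through some $\theta$ with coordinates $\theta_{c,d}$. The function $F = \win^E \circ\, \theta$ is total, and $\Dec_F \subseteq \Sol_P$. We prove the reverse inclusion.

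Working on a cone, let $z \in \Sol_P(x)$ and let $(a_n)$ be uniformly $x$-computable. The set $A = \{\langle n,c,d\rangle \mid \theta_{c,d}(a_n) \in E\}$ is an $x$-pullback of $E$. By Lemma \ref{lem:fill}, it belongs to a $\Pi^0_1(z)$ class $\mc{C}$ which does not fill $\tour$. For a set $X$, let $X^*(n)$ be the value of $\win$ on $(c,d) \mapsto X(\langle n,c,d\rangle)$. Then $A^*(n) = F(a_n)$ for all $n$. Shrinking $\mc{C}$, we may assume that $X^*$ is total for all $X \in \mc{C}$. Now $\mc{C}^* = \{X^* \mid X \in \mc{C}\}$ is a $\Pi^0_1(z)$ subclass of $k^\N$ containing $A^*$, so it is enough to show that $\mc{C}^*$ is finite.

Suppose not, and let $Y$ be a limit point of $\mc{C}^*$. Choose $X_0,X_1,\ldots \in \mc{C}$ and $n_0 < n_1 < \cdots$ such that $X_l^*$ first differs from $Y$ at $n_l$. By Ramsey's theorem we may pass to a subsequence and assume that there are $b_0,b_1,b_2$ with
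\[ X_l^*(n_p) = \begin{cases} b_0 & l < p,\\ b_1 & l = p,\\ b_2 & l > p.\end{cases}\]
Here $b_1 \neq b_2$, since $b_2 = Y(n_p)$. For $c < k$, let $Z_c = X_c$ and $m_c = n_c$ if $b_0 = b_2$, and let $Z_c = X_{2c}$ and $m_c = n_{2c+1}$ if $b_0 \neq b_2$. In either case $Z_0^*,\ldots,Z_{k-1}^*$ take at most two values at each $m_c$, and $Z_c^*(m_c) \neq Z_d^*(m_c)$ whenever $c < d$.

For $c < d$, let $u = Z_c^*(m_c)$ and $v = Z_d^*(m_c)$, and put $e_{c,d} = \langle m_c,u,v\rangle$ and $e_{d,c} = \langle m_c,v,u\rangle$. Each $Z_l$ has $Z_l^*(m_c) \in \{u,v\}$, and so contains exactly one of $e_{c,d}$ and $e_{d,c}$. Moreover $e_{c,d} \in Z_c$ and $e_{d,c} \in Z_d$. Therefore $\tour(Z_c(\bar{e})) = c$ for all $c < k$. So $\mc{C}$ fills $\tour$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:choice}]
Let $F(n^\frown y) = \min P_y(n)$, again reading nonzero digits of $y$ as $1$. Then $\Dec_F \subseteq \Sol_P$, so by Lemma \ref{lem:levels}(2) some level is contained in $\Sol_P$. Let $D$ have least rank such that $\Sel_D \subseteq \Sol_P$. If $\Sol_P = \Dec_G$ for some $G$ with finite range, then it is a level and we are done. Assume otherwise. Then Lemma \ref{lem:tour} shows that $P$ avoids $\win^E$ for every non-self-dual $E$ whose rank is at most that of $D$. We show that $\Sol_P \subseteq \Sel_D$. In each case below, $x$ lies on a suitable cone and $z \in \Sol_P(x)$.

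\emph{Case 1: $D$ is non-self-dual.} Since $P$ avoids $\win^D$, Lemma \ref{lem:fill} puts each $x$-pullback of $D$ in a $\Pi^0_1(z)$ class with no antichain of size $k$. By Lemma \ref{lem:width}, $z \in \Sel_D(x)$.

\emph{Case 2: $D \equiv_W E \oplus \neg E$ for a non-self-dual $E$.} As $E$ has lower rank than $D$, we have $\Sel_E \not\subseteq \Sol_P$. By Lemmas \ref{lem:count} and \ref{lem:game}, $P$ avoids some $\cnt_\gamma^E$. It also avoids $\win^E$. Apply Lemma \ref{lem:fill} to both rules and intersect the two classes. Each $x$-pullback of $E$ then lies in a $\Pi^0_1(z)$ class with no chain and no antichain of size $k$. Such a class is finite. So $z \in \Dec_E(x) = \Dec_D(x) = \Sel_D(x)$.

\emph{Case 3: otherwise.} By \ref{W2} we may assume that $D = \bigoplus_i D_i$ with each $D_i$ non-self-dual. Each $D_i \oplus \neg D_i$ reduces to $D$, and has lower rank since we are not in Case 2. Consider the countably many partial functions
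\[ (b_0,\ldots,b_{l-1}) \mapsto \rho(D_{i_0}(b_0),\ldots,D_{i_{l-1}}(b_{l-1})),\]
listed effectively according to the rule $\rho$ and the indices $i_0,\ldots,i_{l-1}$. Suppose that one of them solves $P$, and let $D_i$ have the highest rank among the sets it uses. Then $\Sel_{D_i \oplus \neg D_i} = \Dec_{D_i \oplus \neg D_i} \subseteq \Sol_P$, contradicting the choice of $D$. So $P$ avoids the whole list.

Let $A = \{e \mid a_e \in D\}$ be an $x$-pullback of $D$, and write $a_e = i_e{}^\frown b_e$. Any $k$ distinct binary strings $t_0,\ldots,t_{k-1}$ of the same length $l$ determine a rule $t_c \mapsto c$. Since $P$ avoids the list, $z$ can compute from these strings a $c$ such that $t_c \neq A {\restriction} l$. The sets extending none of the strings discarded in this way form a $\Pi^0_1(z)$ class, which contains $A$ and has fewer than $k$ members. So $A \leq_T z$, as in Trakhtenbrot's argument for frequency computations \cite{Trakhtenbrot}. Thus $z \in \Dec_D(x) = \Sel_D(x)$.
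\end{proof}

\subsection{Hypothesis classes at every level}

\begin{proof}[Proof of Proposition \ref{prop:realize}]
A \emph{positive formula} is built from variables $v_0,v_1,\ldots$ and the constants true and false using $\wedge$ and $\vee$. For $X \subseteq \N$, let $\varphi(X)$ be the truth value of $\varphi$ when $v_n$ is read as ``$n \in X$''. Our domain consists of the pairs $(\bar{\varphi},t)$, where $\bar{\varphi} = (\varphi_0,\ldots,\varphi_d)$ is a sequence of positive formulas of any length and $t \leq d$. The pairs with a given $\bar{\varphi}$ form a \emph{block}. For $A \subseteq \N$, let $\mc{B}(A)$ consist of the hypotheses
\[ h_{\bar{\varphi}}(\bar{\psi},t) = \begin{cases} \varphi_t(A) & \bar{\psi} = \bar{\varphi},\\ 0 & \text{otherwise.}\end{cases}\]
Their supports are finite and pairwise disjoint, so $\mc{B}(A)$ has VC dimension one. Let $\mc{H}_x = \mc{B}(J(x))$. By \eqref{eq:myhill}, renaming each variable $v_{\langle m,e\rangle}$ as $v_{\langle m,p_{i,j}(e)\rangle}$ induces permutations of the domain which witness uniform invariance. Write $A = J(x)$, and let $z \geq_T x$.

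Suppose that $A$ is $z$-semirecursive. We compute a $1$-witness. Two points from different blocks are never labeled $(1,1)$. Given two points $(\bar{\varphi},t)$ and $(\bar{\varphi},t')$ in one block, use Remark \ref{rem:chain} to compute a chain of candidates $V$ for the restriction of $A$ to the variables of $\bar{\varphi}$. Positive formulas are monotone, so at least one of $(0,1)$ and $(1,0)$ is not of the form $(\varphi_t(V),\varphi_{t'}(V))$ for any candidate $V$. No hypothesis gives the two points this labeling. So $z \in \Imp_{\mc{H}}(x)$.

Conversely, suppose that $z$ computes a $d$-witness. For $\bar{\varphi}$ of length $d+1$, let $w(\bar{\varphi})$ be the labeling which the witness assigns to the block of $\bar{\varphi}$. Then $A$ belongs to the $\Pi^0_1(z)$ class
\[ \mc{C} = \{X \mid (\varphi_0(X),\ldots,\varphi_d(X)) \neq w(\bar{\varphi}) \text{ for all $\bar{\varphi}$ of length $d+1$}\}.\]
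Suppose that $\mc{C}$ contains an antichain $(X_\ell)$ indexed by the labelings $\ell \in 2^{d+1}$. Choose conjunctions $\psi_\ell$ of variables such that $\psi_\ell$ is true of $X_\ell$ and of no other member of the antichain. Let $\varphi_t = \bigvee \{\psi_\ell \mid \ell_t = 1\}$. Then $(\varphi_0(X_\ell),\ldots,\varphi_d(X_\ell)) = \ell$ for every $\ell$, which is impossible for $\ell = w(\bar{\varphi})$. So $\mc{C}$ has no infinite antichain.

Each $x$-pullback of $\widehat{J}$ has the form $q^{-1}(A)$ with $q \leq_T x$. It belongs to the $\Pi^0_1(z)$ class $\{q^{-1}(X) \mid X \in \mc{C}\}$, which has no infinite antichain because $q^{-1}$ preserves inclusion. By Lemma \ref{lem:width}, if $x$ is on a suitable cone then $z \in \Sel_{\widehat{J}}(x)$.
\end{proof}

\subsection{Proper learning}

A proper learner decides which samples of any one length are realized, but without a sample bound it need not do so uniformly in the length. We show that this gap closes for uniformly invariant families.

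\begin{theorem}\label{thm:proper}
Let $\mc{H}_x$ be a uniformly invariant family which is PAC-learnable on a cone. For all $x$ on a cone and all $z \geq_T x$, the following are equivalent:
\begin{enumerate}
\item $\mc{H}_x$ is properly CPAC$^z$-learnable;
\item $\mc{H}_x$ is properly SCPAC$^z$-learnable;
\item $z$ computes both $\Tr(\mc{H}_x)$ and a sequence of members of $\mc{H}_x$ which is dense in $\mc{H}_x$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $R_x = \Tr(\mc{H}_x)$. Given (3), we can use $R_x$ to compute the least empirical risk on a sample, and then search the dense sequence for a hypothesis attaining it. This is an ERM, so (2) holds. Clearly (2) implies (1).

Assume (1), and let $\mc{A}$ be a $z$-computable asymptotic ERM. Let $S$ be a sample of length $m$, and let $S^t$ be $S$ repeated $t$ times. Then $L_{S^t} = L_S$, and its values are multiples of $1/m$. So for any $t$ with $\epsilon_{mt} < 1/m$, we have $S \in R_x$ if and only if $L_S(\mc{A}(S^t)) = 0$. It follows that the outputs of $\mc{A}$ are dense in $\mc{H}_x$, and that:
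\begin{enumerate}[label=(\alph*)]
\item $R_x$ is $z$-c.e.;
\item for each $m$, the set of samples of length $m$ in $R_x$ is $z$-computable.
\end{enumerate}
It remains to find a cone on which (a) and (b) imply $R_x \leq_T z$.

Let permutations act on samples through their features. If $x \equiv_T y$ via $(i,j)$, then $S \in R_y$ if and only if $\pi_{i,j}(S) \in R_x$. Consider the following game. Player I opens with a sample and a number $(S,i)$, and II replies with $(S',j)$. They then alternate bits, with I building $w$ and II building $y$. Player II wins if
\[ \Phi_j^y = w, \text{ and if } \Phi_i^w = y \text{ then } (S \notin R_w \iff S' \in R_y).\]
Let $x$ compute $(\pi_{i,j})$ and a winning strategy for one of the players.

Suppose that the strategy is for II. Given $S$, let I play $(S,i)$ and then $w = x$, where $i$ is chosen effectively by the recursion theorem so that $\Phi_i^x$ is the real $y$ played in response. Since II wins, $x \equiv_T y$ via $(i,j)$, and $S \notin R_x$ if and only if $\pi_{i,j}(S') \in R_x$. So the complement of $R_x$ is an $x$-computable preimage of $R_x$. By (a), $R_x \leq_T z$.

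Suppose that the strategy is for I, with opening move $(S,i)$. Given $S'$, let II play $(S',j)$ and then $y = x$, where $j$ is chosen effectively so that $\Phi_j^x$ is the real $w$ played in response. Since I wins, $x \equiv_T w$ via $(j,i)$, and
\[ S' \in R_x \iff S \in R_w \iff \pi_{j,i}(S) \in R_x.\]
The length of $\pi_{j,i}(S)$ does not depend on $S'$. By (b), $R_x \leq_T z$.
\end{proof}

\subsection{Closed and c.e.-represented hypothesis classes}

We now specialize to the two kinds of classes for which proper learning is studied in \cite{AHT}.

\begin{corollary}\label{cor:closed}
Let $\mc{H}_x$ be uniformly invariant and PAC-learnable on a cone. If it is closed on a cone or c.e.-represented on a cone, then $\Prop_{\mc{H}}(x) = \{z \mid z \geq_T x \oplus \Tr(\mc{H}_x)\}$ on a cone, and this is a level.
\end{corollary}
\begin{proof}
In the c.e.-represented case $x$ computes a dense sequence. In the closed case the trace computes one, consisting of the leftmost member of $\mc{H}_x$ extending each extendible string. Now apply Theorem \ref{thm:proper}. The resulting spectrum is $\Sol_P$ for the two-valued choice problem whose only solution is $\Tr(\mc{H}_x)$, so it is a level by Proposition \ref{prop:choice}.
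\end{proof}

\begin{theorem}\label{thm:ce}
Let $\mc{H}_x$ be uniformly invariant, and PAC-learnable and c.e.-represented on a cone. Then exactly one row of the following table is correct on a cone. Each row occurs for a family of VC dimension one.
\[ \begin{array}{c|c|c}
 & z \in \Imp_{\mc{H}}(x) & z \in \Prop_{\mc{H}}(x) \\ \hline
(1) & z \geq_T x & z \geq_T x \\
(2) & z \geq_T x & z \geq_T x' \\
(3) & z \gg x & z \geq_T x'
\end{array}\]
\end{theorem}
\begin{proof}
On a cone, the trace of $\mc{H}_x$ is $x$-c.e. So for large $d$, the $d$-witnesses form a nonempty $\Pi^0_1(x)$ class of functions with values in a fixed finite set. Hence $\Imp_{\mc{H}}(x)$ contains every $z \gg x$. By Theorem \ref{thm:main} and Proposition \ref{prop:borel}, $\Imp_{\mc{H}}$ is one of the first two levels. By Corollary \ref{cor:closed}, $\Prop_{\mc{H}}$ is a level, and $\Prop_{\mc{H}}(x)$ contains $x'$ and has a least degree. So it is the cone above $x$ or the cone above $x'$. Since $\Prop_{\mc{H}} \subseteq \Imp_{\mc{H}}$, only the three rows are possible.

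For (1), take the class of the two constant functions. For (2), take the family $\mc{K}_x$ from Section 3. It never labels two distinct points $(1,1)$, so it has a computable $1$-witness, and its trace computes $x'$.

For (3) we use a version of the diagonalization in \cite{Sterkenburg,DKRS}. The domain consists of the triples $(e,d,t)$ with $t \leq d$. Let $\mc{H}_x$ contain the zero function. Whenever $\Phi_e^x(0)$ converges to a code for some $\ell \in 2^{d+1}$, add the hypothesis with value $\ell_t$ at $(e,d,t)$ for each $t \leq d$ and value $0$ elsewhere. This family is c.e.-represented and has VC dimension one, and it is uniformly invariant by \eqref{eq:myhill}. If $w$ were an $x$-computable $d$-witness, the recursion theorem would give $e$ with $\Phi_e^x(0) = w((e,d,0),\ldots,(e,d,d))$, and this labeling would be realized. So $x \notin \Imp_{\mc{H}}(x)$, and we are in row (3).
\end{proof}

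\section{Negative results}\label{sec:negative}

We finish with two limits on the results above. The first is that some hypothesis is needed in Corollary \ref{cor:closed}, even for classes of computable functions.

\begin{theorem}\label{thm:incomparable}
There is a uniformly invariant Borel family $\mc{H}_x$, of VC dimension one and consisting of computable hypotheses, such that for every $x$
\[ \Prop_{\mc{H}}(x) = \{z \geq_T x \mid z' \geq_T x'''\}.\]
This is incomparable under inclusion with $\{z \mid z \geq_T x'\}$, which is $\Prop_{\mc{K}}(x)$ on a cone.
\end{theorem}
\begin{proof}
Let $A_x = \{e \mid W_e^x \text{ is cofinite}\}$, so that $A_x \equiv_T x'''$. The domain is $\N \times 2^{<\N}$. For $e \in \N$ and $p \in 2^\N$, let $h_{e,p}$ be the indicator function of $\{(e,\sigma) \mid \sigma \prec p\}$. Put
\[ \mc{H}_x = \{h_{e,p} \mid p \text{ is eventually constant with value } A_x(e)\}.\]
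These hypotheses are computable, and the family is uniformly invariant by \eqref{eq:myhill}. Points $(e,\sigma)$ and $(e,\tau)$ with $\sigma \preceq \tau$ are never labeled $(0,1)$, and two points which are not comparable in this way are never labeled $(1,1)$. So the VC dimension is one. The trace is computable and does not depend on $x$.

Suppose that $z \in \Prop_{\mc{H}}(x)$. As in the proof of Theorem \ref{thm:proper}, $z$ computes a dense sequence in $\mc{H}_x$. Given $e$, search it for a hypothesis with value $1$ at $(e,\varnothing)$. This is some $h_{e,p}$, and $\lim_s p(s) = A_x(e)$. So $A_x \leq_T z'$. Conversely, suppose that $A_x \leq_T z'$. By the limit lemma there are uniformly $z$-computable $p_e \in 2^\N$ converging to $A_x(e)$. The hypotheses $h_{e,\sigma^\frown p_e}$ form a dense sequence in $\mc{H}_x$, and together with the trace they give a $z$-computable ERM.

Finally, $x' \notin \Prop_{\mc{H}}(x)$. By Friedberg jump inversion there is $z \geq_T x$ with $z' \equiv_T z \oplus x' \equiv_T x'''$. This $z$ lies in $\Prop_{\mc{H}}(x)$ and does not compute $x'$.
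\end{proof}

The second is that uniformity cannot simply be deleted from Definition \ref{def:family}.

\begin{proposition}
For each $Y \subseteq \N$ there is a class of VC dimension one which is improperly CPAC$^z$-learnable exactly when $Y \leq_T z$. These classes can be chosen so that any two differ by a permutation of the domain.
\end{proposition}
\begin{proof}
Take $\mc{B}(Y \oplus \overline{Y})$ from the proof of Proposition \ref{prop:realize}. If $Y \leq_T z$, that proof gives a $z$-computable witness. Conversely, a $z$-computable witness puts $Y \oplus \overline{Y}$ in a $\Pi^0_1(z)$ class with no infinite antichain. The members of this class of the form $X \oplus \overline{X}$ form an antichain, and so a finite $\Pi^0_1(z)$ class. Hence $Y \leq_T z$.

Each $\mc{B}(A)$ consists of the zero function and infinitely many hypotheses of each finite nonzero support size. The supports are pairwise disjoint and leave infinitely many points uncovered. This determines the class up to a permutation.
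\end{proof}

The permutations in this proposition are typically not computable. This leaves an intermediate notion of naturalness, closer to the full Martin conjecture, to which our games do not apply.

\begin{question}
Does Theorem \ref{thm:main} hold if we assume only that whenever $x \equiv_T y$, some computable permutation carries $\mc{H}_x$ to $\mc{H}_y$?
\end{question}

We also do not know how much structure survives for proper learning.

\begin{question}
Consider the uniformly invariant Borel families of finite VC dimension in which each $\mc{H}_x$ consists of $x$-computable hypotheses. Are their proper learning spectra well-founded under reverse inclusion?
\end{question}

\end{document}
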